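# HOW MANY ITERATIONS DOES THE NEAREST HYPERPLANE ACCELERATION NEED ON A LARGE SYSTEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the limiting number of iterations taken by the linear acceleration method of Appleby and Smolarski, which extrapolates through two Cimmino centroids as far as the nearest hyperplane. The system has $n$ unit rows that are not nearly orthonormal, its singular values stay in a fixed positive interval, the initial error is Gaussian, and $n\to\infty$ with the relative accuracy $\varepsilon$ fixed. The count is $n$ times an explicit integral, up to $o(n)$. When the step ends at the first hyperplane ahead, the integral is at most $\pi^{-1}\sqrt{(\kappa-1)\log(1/\varepsilon)/2}$, where $\kappa$ bounds the condition number of the Gram matrix. Examples show that this bound is sharp, including its constant, as $\varepsilon\to0$. For random rows the integral has order $\log\log(1/\varepsilon)$, whereas Cimmino's method has order $\log(1/\varepsilon)$. In the same setting, shortening the steps or adapting the numbers of repetitions (bounded for the second centroid) cannot reduce the work by more than a factor of two.

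**Key words.** Linear systems, row action methods, Cimmino, line acceleration, lower bounds, average-case analysis, Kac–Rice formula

**AMS subject classifications.** 65F10, 65Y20, 60G15, 60G55

**1. Introduction.** This article studies the method LA$_N$ of Appleby and Smolarski [1] for projecting a vector $f\in\mathbb R^m$ onto the solution set of $Gx=c$, where $G$ is $n\times m$. The method computes two centroids by Cimmino's procedure [8] and follows the line through them to the nearest of the $n$ hyperplanes of the system.

The guarantee given in [1, Corollary 4.4] is convergence at a rate no worse than that of the centroids alone. The experiments there show long slow phases followed by abrupt gains. The authors ask whether the nearest hyperplane is too cautious a place to stop [1, §7.4.4], and how the numbers of repetitions used for the two centroids affect convergence [1, §10].

We answer both questions for large, well-conditioned systems with a Gaussian initial error. The rows have unit length and are not nearly orthonormal; section 2.2 gives the exact assumptions. Theorem 4.1 expresses the number of iterations needed for relative accuracy $\varepsilon$, divided by $n$, as an explicit integral in the limit $n\to\infty$. Table 1.1 shows how this integral behaves when we subsequently let $\varepsilon\to0$. Since [1] uses one distance rule in its theorem and another in its implementation formulas, we treat both.

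TABLE 1.1. *Leading term of (iterations)/$n$ when first $n\to\infty$ and then $\tau=\log(1/\varepsilon)\to\infty$. Here $\kappa>1$ is a fixed bound on the condition number of $GG^T$.*

| Method | Slowest matrices | Random unit rows, $\lim n/m\in(0,1)$ |
|---|---|---|
| Cimmino | order $\tau$ | order $\tau$ |
| LA$_N$, ray rule | $\frac1\pi\sqrt{(\kappa-1)\tau/2}$ | $\frac{\sqrt6}{4\pi}\log\tau$ |
| LA$_N$, absolute value rule | $\frac1{2\pi}\sqrt{(\kappa-1)\tau/2}\,\log_2\tau$ | $\frac{\sqrt6}{8\pi\log2}(\log\tau)^2$ |

In this regime, then, LA$_N$ gains an unbounded factor over Cimmino's method. The factor $n$ in its cost, however, cannot be removed by tuning. Theorem 4.2 proves a lower bound of order $n$ for variants that never extrapolate past a hyperplane and use boundedly many repetitions for the second centroid. The simplest form of LA$_N$ meets this bound within a factor of two.

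Section 2 sets out the model and an example, and section 3 discusses earlier work. Section 4 proves the limit law and the lower bound. Section 5 constructs the slowest systems, and section 6 treats random ones. The last two sections compare algorithms and describe the limits of the results.

**2. Background and Example.** Let $G$ have independent unit rows $g_i^T$, and put
$$K=GG^T,\qquad B=K-I,\qquad \omega_i=\|Be_i\|,$$
where $e_i$ is the $i$th coordinate vector. The diagonal of $B$ is zero.

A *sweep* replaces a point by the centroid of its projections onto the $n$ hyperplanes $g_i^Tx=c_i$. It multiplies the residual $r=Gx-c$ by $I-K/n$. All points considered below differ from $f$ by a vector in the row space. The distance from such a point to the desired projection, which we call its *error*, is therefore $\|K^{-1/2}r\|$.

**2.1. The Algorithm and Its Distance Rules.**

ALGORITHM 1 (LA$_N$). *Input:* $G$, $c$, $x_0=f$, and integers $a,b\ge1$. For $j=0,1,\dots$:

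1. Apply $a$ sweeps to $x_j$ to obtain $x_A$.
2. Apply $b$ sweeps to $x_A$ to obtain $x_B$, and put $w=x_B-x_A$.
3. Set $x_{j+1}=x_A+\delta w$.

Under the *ray rule* [1, Theorem 4.1], $\delta$ is the smallest nonnegative number for which $x_A+\delta w$ lies on a hyperplane. Such a number exists. Indeed, unless $x_A$ is a solution, the residuals at $x_A$ and $x_A+\delta w$ have negative inner product for large $\delta$.

Under the *absolute value rule* [1, §5.3], $\delta$ is the smallest nonnegative number for which $x_A+\delta w$ or $x_A-\delta w$ lies on a hyperplane. Under both rules the step is taken forward. The method LA$_{Nk}$ of [1] has $a=b=k$.

Let $J_\varepsilon$ be the first $j$ for which the error of $x_j$ is at most $\varepsilon$ times the error of $f$.

**2.2. Assumptions.** A sequence of matrices $G_n$, where $G_n$ has $n$ unit rows, is *admissible* if there are constants $\ell,L,\eta>0$ such that, for all large $n$,
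$$\ell I\preceq K\preceq LI,\qquad \frac1n\|K-I\|_F^2\ge\eta. \tag{2.1}$$
Necessarily $\ell\le1\le L$ and $\omega_i\le\|B\|\le L$. The second condition excludes nearly orthonormal rows; for orthonormal rows one iteration is exact [1, Theorem 6.1]. The matrices are otherwise arbitrary and need not be random.

We take $f$ to be a fixed solution of $Gx=c$ plus a standard Gaussian vector. The initial residual $r_0$ is then centered Gaussian with covariance $K$.

**2.3. The Crossing Rate.** Let $\mu_i$ be the spectral measure of $K$ at $e_i$, so that $\int F\,d\mu_i=F(K)_{ii}$. Let $v_i(s)$ be the variance of the probability measure proportional to $\lambda e^{-2s\lambda}\,d\mu_i(\lambda)$. Define
$$\nu(s)=\frac1{\pi n}\sum_{i=1}^n\sqrt{v_i(s)}. \tag{2.2}$$

This quantity arises as follows. If $R$ is centered Gaussian with covariance $F(K)$, where $F>0$, then Gaussian regression gives
$$(\text{density of }R_i\text{ at }0)\cdot\mathbb E\big[\,|(BR)_i|\;\big|\;R_i=0\big]=\frac{\sqrt v}{\pi}, \tag{2.3}$$
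where $v$ is the variance of the probability measure proportional to $F\,d\mu_i$. Thus $n\nu(s)$ is the Kac–Rice rate at which coordinates of $e^{-sK}r_0$ change sign (cf. [11]). One sweep advances $s$ by about $1/n$, so $\nu$ counts crossings per sweep.

A variance is the minimum over $u$ of the mean of $(\lambda-u)^2$. Consequently, if the ratio of the densities of two probability measures lies in $[C^{-1},C]$, their variances differ by at most the factor $C$. The variance of $\mu_i$ is $\omega_i^2$, and $n^{-1}\sum\omega_i\ge\eta/L$. On any bounded interval of $s$ we therefore have
$$C^{-1}\le\nu(s)\le L,\qquad|\nu(s)-\nu(s')|\le C|s-s'|, \tag{2.4}$$
with $C$ independent of $n$.

For $0<\varepsilon<1$, put $\tau=\log(1/\varepsilon)$ and define $t_\varepsilon$ by
$$\tfrac1n\operatorname{tr}e^{-2t_\varepsilon K}=\varepsilon^2 .$$
Since $\operatorname{tr}K=n$, Jensen's inequality and (2.1) give
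$$\tau\le t_\varepsilon\le\tau/\ell. \tag{2.5}$$

As an example, let $G$ be block diagonal, with $n/2$ copies of the two rows $(2,1,0)/\sqrt5$ and $(1,2,0)/\sqrt5$ from [1, §2]. Every $\mu_i$ has equal masses at $1/5$ and $9/5$, and
$$\nu(s)=\frac4{5\pi\cosh(8s/5-\log3)},\qquad\int_0^\infty\nu(s)\,ds=\frac14+\frac{\arcsin(4/5)}{2\pi}<0.4 .$$
By Theorem 4.1 below, the ray rule reaches any fixed accuracy in fewer than $0.4n$ iterations, with probability tending to one. Cimmino's method needs about $5n\tau$ sweeps when $\tau$ is large.

**3. History of the Analysis.** Line acceleration of projection methods goes back at least to Pierra [17], Gearhart and Koshy [13], and Dax [9]. Linear rates for accelerated and extrapolated projections appear in [3, 4]. Sharp rates have recently been given for weighted Cimmino iterations [18] and for a circumcenter method on two subspaces [5]. These analyses do not cover a step determined by the nearest of $n$ hyperplanes. For that step we know of no bound on the iteration count beyond [1, Corollary 4.4].

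Deift and Trogdon [10] showed that the iteration count of conjugate gradients becomes deterministic on large random problems. Paquette, van Merriënboer, Paquette and Pedregosa [16] proved such results for a broad class of gradient methods. Our maximization over matrices, with the data kept random, follows their "adversarial average-case" model. In those limit laws the iteration count stays bounded as the dimension grows. Here it has order $n$, and each step depends on a few individual residuals of size about $1/n$.

Counting the boundaries met by a path is familiar from the probabilistic analysis of the simplex method [6]. The expression $\nu/(1+a\nu)$ below is the classical rate of a counter with dead time $a$ [12]. The main work is to show that this counter describes LA$_N$, even though the earlier steps displace each crossing by an amount comparable to the spacing between crossings.

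**4. The Iteration Count.** For $y>0$, let
$$p(y)=1\quad\text{(ray rule)},\qquad p(y)=\frac{\sum_{k\ge1}2^{-k}e^{-2^ky}}{\sum_{k\ge1}e^{-2^ky}}\quad\text{(absolute value rule)}.$$
Put
$$h(a,\nu)=\frac{\nu}{p(a\nu)+a\nu},\qquad\mathcal I(G,\varepsilon)=\int_0^{t_\varepsilon}h(a,\nu(s))\,ds.$$

THEOREM 4.1. *Let $(G_n)$ be admissible, let $f$ be as in section 2.2, and fix $a,b\ge1$ and $\varepsilon\in(0,1)$. For either distance rule,*
$$J_\varepsilon/n-\mathcal I(G_n,\varepsilon)\longrightarrow0\quad\text{in probability.}$$

Since the sequence is arbitrary, the convergence is uniform over all matrices satisfying (2.1).

For the lower bound, fix an integer $\bar b$. Call a run *conservative* if its $j$th iteration uses any $a_j\ge1$, any $1\le b_j\le\bar b$, and any $\delta_j$ between zero and the value given by the ray rule. These choices may be made with full knowledge of $G$, $f$ and the solution.

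THEOREM 4.2. *Let $(G_n)$, $f$ and $\varepsilon$ be as in Theorem 4.1, and fix $\bar b$. With probability tending to one, every conservative run that reaches relative accuracy $\varepsilon$ uses at least*
$$n\int_0^{t_\varepsilon}\frac{\nu(s)}{1+\nu(s)}\,ds-o(n) \tag{4.1}$$
*sweeps. The integral is bounded below by a positive constant independent of $n$.*

Three lemmas precede the proofs. Constants may depend on all the fixed parameters, and $\tilde O$ also hides powers of $\log n$. An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$.

**4.1. A Walk on a Poisson Process.** For a locally finite set $\Pi\subset\mathbb R$, the two rules correspond to the maps
$$\Phi(y)=\inf\big(\Pi\cap[y,\infty)\big),\qquad\Phi(y)=y+\operatorname{dist}(y,\Pi),$$
respectively. Both maps are nondecreasing. The *walk with pause $\alpha$* is the sequence $y_{k+1}=\Phi(y_k+\alpha)$.

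LEMMA 4.3. *Let $\Pi$ be a Poisson process of intensity $\nu$. Let $N$ be the number of moves that the walk, started at a fixed point, needs to advance by at least $W$. For every $\Delta>0$,*
$$\mathbb P\big(|N/W-h(\alpha,\nu)|>\Delta\big)\le Ce^{-W/C},$$
*uniformly for $(\alpha,\nu)$ in compact subsets of $(0,\infty)^2$.*

*Proof.* By scaling, assume $\nu=1$. Reveal $\Pi$ from left to right; each $y_k$ is then a stopping time. Under the ray rule the increments are independent, each being $\alpha$ plus a unit exponential variable. Chernoff's bound gives the result.

Under the other rule, let $u_k$ be the distance from $y_k+\alpha$ back to the preceding point of $\Pi$. The jump after the pause is the minimum of $u_k$ and a fresh unit exponential variable. Its conditional mean is $1-e^{-u_k}$, and this is also the conditional probability of landing on $\Pi$.

Landings divide the walk into independent, identically distributed cycles, after an initial one. Every move lands with conditional probability at least $e^{-\alpha}(1-e^{-\alpha})$, and every increment is at most $\alpha$ plus the fresh exponential variable. Hence the number of moves and the advance in a cycle, including the initial cycle, have uniformly exponential tails. By Chernoff's bound it remains to compute the ratio of their means.

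Let $\rho$ be the expected occupation measure of $(u_k)$ over one cycle, normalized to have mass one. It is stationary for the Markov chain $(u_k)$, and the mean advance per move is $\alpha+p$, where $p=\int(1-e^{-u})\,d\rho$.

With probability $e^{-\alpha}$ the next pause contains no point of $\Pi$. In that case $u_{k+1}=\alpha$ after a landing, and $u_{k+1}=2u_k+\alpha$ otherwise. The remaining probability is spread over $(0,\alpha)$ with density $e^{-u}$. Therefore $\rho=\rho_0+\rho Q$, where:

- $\rho_0$ consists of this density and an atom of mass $pe^{-\alpha}$ at $\alpha$;
- $Q$ moves mass from $u$ to $2u+\alpha$ and multiplies it by $e^{-(u+\alpha)}$.

It follows that $\rho=\sum_{k\ge0}\rho_0Q^k$, and $Q^k$ multiplies mass starting at $u$ by $e^{-(2^k-1)(u+\alpha)}$. Writing $E_k=e^{-(2^k-1)\alpha}$ and taking total masses, we obtain
$$1=p\sum_{k\ge1}E_k+\sum_{k\ge0}2^{-k}(E_k-E_{k+1})=p\sum_{k\ge1}E_k+1-\sum_{k\ge1}2^{-k}E_k .$$
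Thus $p=p(\alpha)$. ∎

**4.2. Crossings Near a Fixed Time.** Set
$$t_*=1+\tau/\ell,\quad V=\log^2n,\quad W=\log^3n,\quad\sigma=n^{-1/8},\quad\gamma=n^{-1/10}.$$
Both $\sigma/\gamma$ and $\gamma/\sqrt\sigma$ are negative powers of $n$.

For fixed $s\in[0,t_*]$ and $|\theta|\le W^2$, consider
$$R=\exp(-sB-\theta B^2/n)\,r_0 .$$
The parameter $\theta$ will record the effect of the earlier steps. The covariance of $R$ lies between $C^{-1}I$ and $CI$. After enlarging the probability space, we may write $R=R'+\sigma Z$, where $R'$ and $Z$ are independent centered Gaussian vectors and $Z$ is standard. Put
$$S=BR',\qquad Y_i=nR_i/S_i\quad(\omega_i>0),\qquad\Pi=\{Y_i\}.$$
Call row $i$ *steep* if $\omega_i>0$ and $|S_i|\ge\sqrt\sigma\,\omega_i$.

LEMMA 4.4. *The following hold uniformly in $s$ and $\theta$.*

(i) *With overwhelming probability, $|S_i-(BR)_i|\le\sigma\omega_i\log n$ for all $i$, and every subinterval of $[-2W,2W]$ of length $V$ contains the point $Y_i$ of a steep row.*

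(ii) *On $[-2W,2W]$, the law of $\Pi$ is within total variation distance $\tilde O(\sigma)$ of a Poisson process of intensity $\nu(s)$.*

(iii) *With probability $1-\tilde O(\sigma)$, every row that is not steep satisfies $|R_i|>3W\sqrt\sigma\,\omega_i/n$.*

*Proof.* We have $S_i-(BR)_i=-\sigma(BZ)_i$, and $(BZ)_i$ has standard deviation $\omega_i$. This gives the first assertion of (i). Similarly, $\max_i|S_i|\le\log n$ with overwhelming probability.

Let $\varphi$ be the density of $N(0,\sigma^2)$, so that $|\varphi|\le\sigma^{-1}$ and $|\varphi'|\le\sigma^{-2}$. Given $R'$, the points $Y_i$ are independent, and their densities add up to
$$\Lambda(y)=\frac1n\sum_i|S_i|\,\varphi(R_i'-yS_i/n).$$
When $\max|S_i|\le\log n$ and $|y|\le2W$, replacing $y$ by zero changes this sum, or any part of it, by $\tilde O(n^{-1}\sigma^{-2})$.

The two functions
$$F_1=\frac1n\sum_i\min(|S_i|,\log n)\,\varphi(R_i'),\qquad F_2=\frac1n\sum_i\varphi(R_i')$$
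have Lipschitz constants $\tilde O(n^{-1/2}\sigma^{-2})=\tilde O(\sigma^2)$ in $R'$. An $M$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2M^2)}$ [7, Theorem 5.6]. Hence $F_1$ and $F_2$ are within $\sigma$ of their means with overwhelming probability.

The mean of $\varphi(R_i')$ is the density of $R_i$ at zero, so $\mathbb EF_2=O(1)$. The mean of $|S_i|\varphi(R_i')$ is that density times $\mathbb E[\,|S_i|\mid R_i=0]$. Since $B_{ii}=0$, the variable $(BZ)_i$ is independent of $R_i$. Replacing $S_i$ by $(BR)_i$ in this conditional expectation therefore costs $O(\sigma)$.

Now apply (2.3). The parameter $\theta$ changes the weight in that formula by a factor $1+\tilde O(1/n)$, and the truncation at $\log n$ has a negligible effect. Thus $\mathbb EF_1=\nu(s)+O(\sigma)$. With overwhelming probability, then,
$$\Lambda(y)=\nu(s)+O(\sigma)\qquad(|y|\le2W),$$
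and the rows that are not steep contribute only $O(\sqrt\sigma)$ to $\Lambda$. Condition on such an $R'$.

By independence and (2.4), a given subinterval of length at least $V/3$ contains no steep point with probability at most $e^{-V/C}$. Partitioning $[-2W,2W]$ into intervals with lengths between $V/3$ and $V/2$ completes the proof of (i).

Each $Y_i$ falls in $[-2W,2W]$ with a probability $q_i=\tilde O(1/(n\sigma))$, and $\sum q_i=O(W)$. Following Le Cam [14], couple each Bernoulli count with a Poisson count of the same mean. All these couplings succeed except with probability $\sum q_i^2=\tilde O(1/(n\sigma))$, and they produce a Poisson process of intensity $\Lambda$. That process can be coupled with one of intensity $\nu(s)$ except with probability $\int_{-2W}^{2W}|\Lambda-\nu(s)|=\tilde O(\sigma)$. This proves (ii).

If $\omega_i>0$, the vectors $e_i$ and $Be_i/\omega_i$ are orthonormal, so $(R_i,S_i/\omega_i)$ has a uniformly bounded density. Row $i$ violates (iii) only if this pair lies in a rectangle of area $O(W\sigma/n)$. If $\omega_i=0$, a violation has probability zero. Summing over $i$ proves (iii). ∎

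**4.3. A Uniform Bound on Perturbations.** Let $\mathbb D=\{z\in\mathbb C:|z|\le4L\}$. The next lemma allows the function $F$ to depend on $r_0$.

LEMMA 4.5. *With overwhelming probability, every entire function $F$ with $F(0)=0$ satisfies*
$$|(F(B)r_0)_i|\le\omega_i\log n\,\max_{\mathbb D}|F|\qquad(1\le i\le n).$$

*Proof.* For $k\ge1$, the standard deviation of $(B^kr_0)_i$ is at most $\sqrt L\,\|B^ke_i\|\le L^k\omega_i$. Hence $|(B^kr_0)_i|\le(2L)^k\omega_i\log n$ for all $i$ and $k$, except with probability at most $2n\sum_k\exp(-4^k\log^2n/2)$. The $k$th Taylor coefficient of $F$ has modulus at most $(4L)^{-k}\max_{\mathbb D}|F|$. Sum over $k\ge1$. ∎

**4.4. Proof of Theorems 4.1 and 4.2.** Consider any conservative run in which $a_j$ and $b_j$ are bounded by a fixed constant. This includes both rules of Theorem 4.1. It also suffices for Theorem 4.2, because an iteration with $a_j>1$ can be split into $a_j$ iterations with $a=1$, all but the last having $\delta=0$.

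*Step 1: two numbers summarize the past.* Put $\xi=b\delta$ and $\lambda=1+z$. An iteration multiplies the residual by $q(B)$, where
$$q(z)=(1-\lambda/n)^a\big[1-\delta+\delta(1-\lambda/n)^b\big].$$
For $|\xi|\le2V$ and $z\in\mathbb D$, Taylor expansion gives
$$\log q(z)=-\frac{(a+\xi)\lambda}n-\frac{\beta\lambda^2}{n^2}+\tilde O(n^{-3}),\qquad\beta=\tfrac12\big(a+\xi^2-(b-1)\xi\big). \tag{4.2}$$
Starting from $t_0=\theta_0=0$, define
$$t_{j+1}=t_j+\frac{a_j+\xi_j+2\beta_j/n}n,\qquad\theta_{j+1}=\theta_j+\frac{\beta_j}n .$$

Suppose that $t_j\le t_*$ and that all earlier steps have $0\le\xi\le2V$. Step 2 will show by induction that the second condition holds until $t_*$ is passed. Then $j\le2nt_*$ and $\theta_j=O(V^2)$. Summing (4.2) shows that the residual $r_j$ is a positive multiple of $P_j(B)r_0$, where $P_j$ is a polynomial with $P_j(0)=1$ and
$$P_j(z)=\exp\big(-t_jz-\theta_jz^2/n+\tilde O(n^{-2})\big)\qquad(z\in\mathbb D). \tag{4.3}$$
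The same summation, without normalization, gives
$$\|K^{-1/2}r_j\|=\big(1+\tilde O(1/n)\big)\,\|e^{-t_jK}K^{-1/2}r_0\|. \tag{4.4}$$

*Step 2: the steps are short.* Cover $[0,t_*]$ by *windows* $[s,s+W/n)$, where $s$ is a multiple of $W/n$. Let $\Theta=\gamma\mathbb Z\cap[-W^2,W^2]$. Carry out the construction of section 4.2 for every window and every $\theta\in\Theta$. There are polynomially many pairs $(s,\theta)$, so we may assume that Lemma 4.4(i) holds for all of them and that the conclusion of Lemma 4.5 holds.

When the run enters a window, select the $\theta\in\Theta$ nearest to the current $\theta_j$, and use the associated $R$, $S$ and $\Pi$ throughout that window. Write $y_j=n(t_j-s)$. Each iteration increases $y_j$ by at least $1/2$, so the window contains at most $2W+1$ iterates. All of them satisfy $|\theta_j-\theta|\le\gamma$.

Put $y_A=y_j+a_j$, and label the trial point $x_A+(\xi/b_j)w$, for $|\xi|\le2V$, by $y=y_A+\xi$. Note that $|y|\le2W$. By (4.2) and (4.3), the residual of this point is a positive multiple of $P(B)r_0$, where
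$$P(z)=e^{-sz-\theta z^2/n}(1-yz/n)+F(z),\qquad F(0)=0,\quad\max_{\mathbb D}|F|=O(\gamma/n).$$
Lemmas 4.5 and 4.4(i) now give
$$(P(B)r_0)_i=R_i-\frac{yS_i}n+\tilde O\Big(\frac{\gamma\omega_i}n\Big). \tag{4.5}$$
For a steep row, this equals
$$\frac{S_i}n\Big(Y_i-y+\tilde O(\gamma/\sqrt\sigma)\Big). \tag{4.6}$$

Fix $\Delta\in(0,1/4)$ and let $n$ be large. If row $i$ is steep and $|Y_i-y_A|\le2V-1$, then (4.6) and the intermediate value theorem show that the acceleration line meets hyperplane $i$ at a label within $\Delta/2$ of $Y_i$. By Lemma 4.4(i), some steep point lies in $[y_A+1,y_A+V+1]$. Therefore $\xi_j\le V+2$, which closes the induction. In particular, the first iterate in each window has $0\le y_j\le3V$.

*Step 3: comparison with two walks.* Suppose that the conclusion of Lemma 4.4(iii) holds for the selected pair $(s,\theta)$. A row that is not steep then contributes no point to $\Pi\cap[-2W,2W]$. By (4.5), its hyperplane contains none of the trial points. By (4.6), every trial point on any other hyperplane has its label within $\Delta/2$ of $\Pi$.

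Together with Step 2, this matches the actual crossings near $y_A$ with the points of $\Pi$, in both directions, to within $\Delta/2$. Since $2\beta_j/n=o(1)$, either distance rule satisfies
$$\Phi(y_j+a-\Delta)-\Delta\;\le\;y_{j+1}\;\le\;\Phi(y_j+a+\Delta)+\Delta. \tag{4.7}$$
For the ray rule, the point $\Phi(y_A+\Delta)$ yields a crossing ahead of $y_A$, and the first crossing ahead of $y_A$ yields a point of $\Pi$ ahead of $y_A-\Delta$. For the absolute value rule, the distances from $y_A$ to the two sets differ by at most $\Delta/2$, and $\Phi$ is monotone.

By (4.7) and monotonicity, $y_j-\Delta$ stays behind the walk with pause $a+2\Delta$ started at $3V$. Likewise, $y_j+\Delta$ stays ahead of the walk with pause $a-2\Delta$ started at $0$. Let $N_+$ be the number of moves the first walk needs to reach $W-1$, and let $N_-$ be the number the second needs to reach $W+1$. The number of iterates in the window lies between $N_+$ and $N_-$. Both counts are determined by $\Pi\cap[-2W,2W]$.

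*Step 4: summing over windows.* Call a window *good* if, for every $\theta\in\Theta$, the conclusion of Lemma 4.4(iii) holds and
$$|N_\pm/W-h(a\pm2\Delta,\nu(s))|\le\Delta .$$
This definition does not refer to the run. By Lemmas 4.3 and 4.4, and since $|\Theta|=\tilde O(1/\gamma)$, a window fails to be good with probability $\tilde O(\sigma/\gamma)=o(1)$.

By Markov's inequality, with probability tending to one only a fraction $o(1)$ of the $O(n/W)$ windows fail. These windows contain $o(n)$ iterates in all. Summing over the others and using (2.4), we obtain, uniformly for $t\le t_*$,
$$\int_0^th(a+2\Delta,\nu)\,ds-\Delta t_*-o(1)\le\frac{\#\{j:t_j<t\}}n\le\int_0^th(a-2\Delta,\nu)\,ds+\Delta t_*+o(1). \tag{4.8}$$
Here the run is followed only until it passes $t_*$.

*Step 5: the stopping time.* The vector $\zeta=K^{-1/2}r_0$ is standard Gaussian. Let $\psi(t)=\|e^{-tK}\zeta\|/\|\zeta\|$. Chebyshev's inequality and the definition of $t_\varepsilon$ give $\psi(t_\varepsilon)\to\varepsilon$ in probability. Also $(\log\psi)'\le-\ell$ and $t_\varepsilon\le t_*-1$. By (4.4), therefore, $t_{J_\varepsilon}-t_\varepsilon\to0$ in probability. Since $h$ is continuous and $\Delta$ is arbitrary, (4.8) proves Theorem 4.1.

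For Theorem 4.2, split the run so that every $a_j=1$. The right inequality in (4.7), with $\Phi$ taken from the ray rule, holds for every conservative step. So the left inequality in (4.8) holds with $a=1$. The events used above do not depend on the run, and hence (4.1) holds for all runs at once. The integral is bounded below by (2.4) and (2.5). ∎

**5. The Slowest Constraint Spaces.** For $\kappa>1$, let $\mathcal I^*(\kappa,\varepsilon)$ be the supremum of $\limsup_n\mathcal I(G_n,\varepsilon)$ over all admissible sequences with $L/\ell\le\kappa$.

As $y\to0$, the numerator of $p(y)$ for the absolute value rule tends to one, and the denominator is $\log_2(1/y)+O(1)$. For fixed $a$ and $\nu\to0$, it follows that
$$h(a,\nu)\sim\nu\quad\text{(ray rule)},\qquad h(a,\nu)\sim\nu\log_2(1/\nu)\quad\text{(absolute value rule)}. \tag{5.1}$$

THEOREM 5.1. *Fix $\kappa>1$ and $a\ge1$, and put*
$$H=\frac1\pi\sqrt{\frac{(\kappa-1)\tau}2}.$$
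*For the ray rule, $\mathcal I^*(\kappa,\varepsilon)\le H$ for every $\varepsilon\in(0,1)$, and $\mathcal I^*(\kappa,\varepsilon)\sim H$ as $\varepsilon\to0$. For the absolute value rule, $\mathcal I^*(\kappa,\varepsilon)\sim\frac12H\log_2\tau$ as $\varepsilon\to0$.*

*Proof.* Let $m_i(s)$ be the mean of the measure whose variance is $v_i(s)$. Differentiation gives $m_i'=-2v_i$. Since $m_i\in[\ell,L]$, we have $\int_0^\infty v_i\le(L-\ell)/2$. The Cauchy–Schwarz inequality and (2.5) yield
$$\int_0^{t_\varepsilon}\nu(s)\,ds\le\frac1\pi\sqrt{\frac{t_\varepsilon(L-\ell)}2}\le H. \tag{5.2}$$
For the ray rule $h\le\nu$, which proves the upper bound.

For the absolute value rule, put $\nu_*=\tau^{-1/2}/\log\tau$. By (5.1) and continuity, $h(a,\nu)\le(\frac12+o(1))\,\nu\log_2\tau$ uniformly for $\nu_*\le\nu\le\kappa$. The times at which $\nu<\nu_*$ contribute $O(\sqrt\tau)$ to the integral, because $t_\varepsilon\le\kappa\tau$. The upper bound again follows from (5.2).

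We now construct matrices that nearly attain (5.2). The aim is to make almost all the means $m_i$ move across the spectrum at constant speed. Put $d^2=(\kappa-1)/(2\tau)$, and let $\rho_1$ be the probability measure on $[1,\kappa]$ with density proportional to
$$\lambda^{-1}\exp\big(-(\lambda-\kappa)^2/(2d^2)\big).$$
Its mean $\bar\lambda$ satisfies $\kappa-\bar\lambda\asymp d$ as $\tau\to\infty$. Let $\rho_2$ be the probability measure on $\{1,\kappa\}$ with the same mean. Its mass at $1$ has order $\tau^{-1/2}$.

Choose real symmetric circulant matrices $C_1$ and $C_2$, of orders $n-\lfloor n/\tau\rfloor$ and $\lfloor n/\tau\rfloor$, whose eigenvalue distributions tend to $\rho_1$ and $\rho_2$. For their eigenvalues, take averages of the respective quantile functions over consecutive intervals, with lengths proportional to the required multiplicities of one or two. The eigenvalues of each matrix then lie in $[1,\kappa]$ and have mean exactly $\bar\lambda$. Set
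$$K=\bar\lambda^{-1}(C_1\oplus C_2),\qquad G_n=K^{1/2}.$$
Zero columns may be appended if $m>n$ is desired.

The diagonal of $K$ is one. For each fixed large $\tau$, the sequence is admissible with $L/\ell=\kappa$. Within each block, every $\mu_i$ is the eigenvalue distribution of that block. Let $n\to\infty$, and write $\nu$ and $t_\varepsilon$ for the limiting quantities.

The second block contributes at least $C^{-1}\tau^{-3/2}e^{-2t/\bar\lambda}$ to the limit of $n^{-1}\operatorname{tr}e^{-2tK}$. Therefore
$$t_\varepsilon\ge\bar\lambda\big(\tau-O(\log\tau)\big).$$

At time $s=\bar\lambda u$, the measure defining $v_i(s)$ in the first block, dilated by $\bar\lambda$, is a normal law conditioned on $[1,\kappa]$. Before conditioning, it has mean $\kappa-(\kappa-1)u/\tau$ and variance $d^2$. For $\tau^{2/3}\le u\le\tau-\tau^{2/3}$, the distance from this mean to either endpoint, divided by $d$, tends uniformly to infinity. The second block contributes only $O(1/\tau)=o(d)$ to $\nu$. Hence
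$$\nu(s)=(1+o(1))\frac d{\pi\bar\lambda}$$
uniformly on a subinterval of $[0,t_\varepsilon]$ of length $(1-o(1))\bar\lambda\tau$. Since $\tau d/\pi=H$ and $\log_2(1/d)\sim\frac12\log_2\tau$, both lower bounds follow from (5.1). ∎

**6. Random Constraint Spaces.** The matrices of section 5 were designed for a given accuracy. On a random system the method is much faster.

THEOREM 6.1. *Let the rows of $G$ be independent and uniform on the unit sphere of $\mathbb R^m$, with $n/m\to\chi\in(0,1)$. Let $f$ be a solution plus an independent standard Gaussian vector. For fixed $a$, $b$ and $\varepsilon$, the ratio $J_\varepsilon/n$ converges in probability to a constant $\mathcal I_\chi(\varepsilon)$. As $\varepsilon\to0$,*
$$\mathcal I_\chi(\varepsilon)\sim\frac{\sqrt6}{4\pi}\log\tau\quad\text{(ray rule)},\qquad\mathcal I_\chi(\varepsilon)\sim\frac{\sqrt6}{8\pi\log2}(\log\tau)^2\quad\text{(absolute value rule)}.$$

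*Proof.* Obtain $G$ by normalizing the rows of a standard Gaussian matrix $X$, and put $K_0=XX^T/m$ and $\lambda_\pm=(1\pm\sqrt\chi)^2$. The eigenvalue distribution of $K_0$ converges in probability to the Marchenko–Pastur law [15],
$$d\mu=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\chi\lambda}\,d\lambda\qquad(\lambda_-\le\lambda\le\lambda_+),$$
and its extreme eigenvalues converge to $\lambda_\pm$ [2].

The diagonal entries of $K_0$ tend uniformly to one, so $\|K-K_0\|\to0$ in probability. The law $\mu$ has variance $\chi$. Thus (2.1) holds with $\ell=\lambda_-/2$, $L=2\lambda_+$ and $\eta=\chi/2$, with probability tending to one. On that event Theorem 4.1 applies conditionally on $G$.

The law of $K_0$ is orthogonally invariant. Given the eigenvalues, $(K_0^k)_{11}$ therefore has mean $n^{-1}\operatorname{tr}K_0^k$ and variance $O(\|K_0\|^{2k}/n)$. It follows that $\mu_1\to\mu$ weakly in probability. The rows are exchangeable, and the $v_i$ are bounded when (2.1) holds. By bounded convergence, $\mathcal I(G,\varepsilon)$ tends in probability to the value obtained by replacing every $\mu_i$ with $\mu$.

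Under the probability measure proportional to $\lambda e^{-2s\lambda}d\mu$, the variable $2s(\lambda-\lambda_-)$ converges as $s\to\infty$ to a gamma variable of shape $3/2$. Its moments converge as well, by dominated convergence. The limiting variance is $3/2$, so
$$\nu(s)\sim\frac{\sqrt{3/2}}{2\pi s}=\frac{\sqrt6}{4\pi s}.$$
Finally, $\log t_\varepsilon=\log\tau+O(1)$ by (2.5). Integrating (5.1) gives both formulas. ∎

**7. Comparison of Algorithms.** The comparisons in this section are made under the assumptions of Theorem 4.1.

**7.1. The Cimmino Algorithm.** Taking every $\delta_j=0$ in section 4.4 shows that plain sweeps reach accuracy $\varepsilon$ after $nt_\varepsilon+o(n)$ steps, which is at least $n\tau-o(n)$. By Theorem 5.1, for fixed $a$, $b$ and $\kappa$, the limiting ratio of the work of LA$_N$ to that of Cimmino's method tends to zero with $\varepsilon$. The gain comes from the times at which $\nu$ is small, when crossings are rare and the steps are long.

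**7.2. The Numbers of Repetitions.** For both rules, the limiting iteration count does not depend on $b$. The best fixed choice is therefore $b=1$. With the ray rule, LA$_{Nk}$ uses
$$2n\int_0^{t_\varepsilon}\frac{k\nu(s)}{1+k\nu(s)}\,ds+o(n)$$
sweeps, and the leading term increases with $k$. For $k=1$ it is twice the lower bound (4.1). Thus no conservative run improves on LA$_{N1}$ by more than a factor $2+o(1)$.

**7.3. The Pierra Algorithm.** With one sweep per iteration and no corrective relaxation, Pierra's step [1, (7.1)] minimizes the error along the direction $G^Tr$. Comparison with the fixed step $-2G^Tr/(\ell+L)$ shows that it multiplies the error by at most $(L-\ell)/(L+\ell)$. It therefore needs $O(\tau L/\ell+1)$ sweeps, whatever the value of $n$. By Theorem 4.2, refusing to extrapolate across a hyperplane costs a factor of order $n$ at any fixed accuracy. In this sense the nearest hyperplane is too cautious a stopping point.

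**8. Evaluation and Future Work.** For admissible systems with a Gaussian initial error, the results give the leading term of the iteration count of LA$_N$, its sharp worst case as the accuracy increases, and a lower bound for its conservative variants.

The order of the limits matters. We let $n\to\infty$ before $\varepsilon\to0$, and we make no claim about the asymptotic rate for one fixed matrix or about the worst starting point. The error terms in section 4 decay slowly, so the proof does not say how large $n$ must be in practice. Families with nearly parallel rows, such as enlargements of Matrix Set I in [1], violate (2.1). There is accordingly no conflict with the benefit of repetitions observed there. It would be of interest to let $\kappa$ and $1/\varepsilon$ grow with $n$, and to find where the limit law ceases to hold.

**REFERENCES**

[1] G. APPLEBY AND D. C. SMOLARSKI, *A linear acceleration row action method for projecting onto subspaces*, Electron. Trans. Numer. Anal., 20 (2005), pp. 253–275.

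[2] Z. D. BAI AND Y. Q. YIN, *Limit of the smallest eigenvalue of a large dimensional sample covariance matrix*, Ann. Probab., 21 (1993), pp. 1275–1294.

[3] C. BARGETZ, V. I. KOLOBOV, S. REICH, AND R. ZALAS, *Linear convergence rates for extrapolated fixed point algorithms*, arXiv:1805.03932, 2018.

[4] H. H. BAUSCHKE, F. DEUTSCH, H. HUNDAL, AND S.-H. PARK, *Accelerating the convergence of the method of alternating projections*, Trans. Amer. Math. Soc., 355 (2003), pp. 3433–3461.

[5] Y. BELLO-CRUZ, *On the sharp linear convergence rate of the circumcentered-reflection method on subspaces*, arXiv:2606.07888, 2026.

[6] K. H. BORGWARDT, *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin, 1987.

[7] S. BOUCHERON, G. LUGOSI, AND P. MASSART, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[8] G. CIMMINO, *Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari*, Ric. Sci., XVI (1938), pp. 326–333.

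[9] A. DAX, *Line search acceleration of iterative methods*, Linear Algebra Appl., 130 (1990), pp. 43–63.

[10] P. DEIFT AND T. TROGDON, *The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic*, Quart. Appl. Math., 79 (2021), pp. 125–161.

[11] A. EDELMAN AND E. KOSTLAN, *How many zeros of a random polynomial are real?*, Bull. Amer. Math. Soc., 32 (1995), pp. 1–37.

[12] W. FELLER, *On probability problems in the theory of counters*, in Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 105–115.

[13] W. B. GEARHART AND M. KOSHY, *Acceleration schemes for the method of alternating projections*, J. Comput. Appl. Math., 26 (1989), pp. 235–249.

[14] L. LE CAM, *An approximation theorem for the Poisson binomial distribution*, Pacific J. Math., 10 (1960), pp. 1181–1197.

[15] V. A. MARCHENKO AND L. A. PASTUR, *Distribution of eigenvalues for some sets of random matrices*, Math. USSR-Sb., 1 (1967), pp. 457–483.

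[16] C. PAQUETTE, B. VAN MERRIËNBOER, E. PAQUETTE, AND F. PEDREGOSA, *Halting time is predictable for large models: A universality property and average-case analysis*, arXiv:2006.04299, 2020.

[17] G. PIERRA, *Decomposition through formalization in a product space*, Math. Programming, 28 (1984), pp. 96–115.

[18] H. SHARMA, *Sharp convergence rates and optimal weights for Cimmino's reflection algorithm*, arXiv:2605.24692, 2026.
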